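# Phase retrieval from one coded diffraction pattern: a data-driven wavelet frame algorithm recovers flat sparse images from a correlated start

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pang, Li, Wen and Shen proposed a proximal alternating linearization algorithm for wavelet frame based phase retrieval. Their convergence theorem treats a constant penalty parameter and describes the limit as a Nash equilibrium, with no rate and no relation to the unknown image. We give conditions under which the limit is that image.

Let $x\in\mathbb C^n$ be a fixed unit vector with entries of size $O(n^{-1/2})$ that is $s$-sparse in a tight frame, where $s\le cn/\log^5n$. Start from an image of the same kind whose correlation with $x$ is bounded away from zero. Suppose that the $\ell_1$ weight is bounded below, the step size is admissible, and the penalty parameter is a suitable multiple of the residual. Then, from one noiseless pattern with a random unimodular mask and no oversampling, the iterates converge to $x$ up to a global phase with high probability. The convergence is linear, with a rate independent of $n$, and the recovery is stable under small noise and approximate sparsity. For arbitrary data, injective measurements and semi-algebraic weights, we also extend the convergence of the frame coefficients to residual-driven penalty parameters with a positive floor, and to twice the range of step sizes.

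*Keywords:* phase retrieval, coded diffraction pattern, wavelet frame, proximal alternating linearization, data-driven penalty, linear convergence.

## 1. Introduction

Phase retrieval asks for a signal $x\in\mathbb C^n$, up to a unimodular factor, from data $b\approx|Ax|$. In the coded diffraction model [2], $A$ multiplies the signal by one or several random masks and takes Fourier transforms. Each mask costs an exposure, so a single mask is the most economical case. Without oversampling, $A$ is then unitary and every choice of $n$ phases fits the data. Recovery therefore depends on prior information.

### 1.1. Existing methods for phase retrieval

For unstructured signals, convex lifting succeeds with $O(\log^4n)$ random masks [2]. This was improved to $O(\log^2n)$ in [3] and to the optimal $O(\log n)$ in [4]. Among nonconvex methods, the Gauss–Newton iteration converges with $O(\log^6n)$ masks and no resampling [5]. A few specially designed masks also suffice [6, 7].

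For one random mask, the closest results are due to Chen, Fannjiang and Liu [8, 9]. They prove geometric convergence of projection methods. The convergence is local, and it requires oversampling together with a constraint such as realness or a sector condition.

Sparse phase retrieval is best understood for Gaussian matrices. Thresholding methods need about $s^2\log n$ measurements in general, and about $s\log n$ once an accurate initial point is available [10, 11, 12]. These analyses use independence of the rows, which fails within a diffraction pattern.

### 1.2. Wavelet based approaches

Pang, Li, Wen and Shen [1] combine a balanced wavelet frame model with a hybrid $\ell_1$–$\ell_2$ penalty. In their experiments the method succeeds with one bipolar mask. Hu et al. [13] recently observed the same phenomenon with learned priors, both numerically and in an optical experiment.

The available convergence theory does not explain these observations. Theorem 1 of [1], like the related results in [14, 15], identifies the limit only as an equilibrium or a critical point. It also keeps the penalty parameter constant, whereas the implementation in [1] computes it from the residual.

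### 1.3. Our approach

We study the iteration of [1] with penalty parameter $(\theta^2+\eta^2R_k^2)^{1/2}$, where $R_k$ is the current residual. The choice $\eta=0$ is the scheme analyzed there.

Our main result, Theorem 2, replaces the Nash equilibrium by the true image and supplies a linear rate. It applies to one mask, without oversampling, and to sparsity nearly linear in $n$. It requires a flat image, a flat sparse starting image correlated with it, an $\ell_1$ weight bounded below, and parameters in a stated range. For nonnegative images, the constant image can serve as the start. Theorem 1 is a deterministic companion for semi-algebraic weights and $\theta>0$.

The main obstacle is that fine-scale wavelets occupy few pixels. Their masked Fourier transforms are far from Gaussian, and the iterates depend on the mask. We show that $Ax$ nevertheless behaves like a Gaussian vector *independent* of $Ah$, simultaneously for all sparse perturbations $h$ orthogonal to $x$. Averaging over the phase of $Ax$ then makes the amplitude projection a contraction, whatever the distribution of the entries of $Ah$.

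Several ingredients are borrowed. A penalty proportional to the residual underlies the square-root and scaled lasso [16, 17], and residual-based thresholds for phase retrieval appear in [10]. The Gaussian average of the amplitude projection was studied by Waldspurger [18]. The entropy estimate for sparse Fourier sums is that of Rudelson and Vershynin [19]. The proof of Theorem 1 follows the Kurdyka–Łojasiewicz method of [14], as does [1].

### 1.4. Organization

Section 2 collects preliminaries. Section 3 presents the model, the algorithm and the convergence results. Section 4 concludes, and Section 5 contains the proofs.

### 1.5. Notations

We write $\|\cdot\|$ for the Euclidean norm, $\langle u,v\rangle=u^*v$, and $\circ$ for the entrywise product. The vector $u_J$ agrees with $u$ on $J$ and vanishes elsewhere. We set $\operatorname{sgn}\zeta=\zeta/|\zeta|$, and $\operatorname{sgn}0$ may be any unimodular number. Gradients refer to the real structure of $\mathbb C^n$. The symbols $G,G'$ denote independent standard circular complex Gaussians. Positive constants $c,C$ may change from line to line.

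## 2. Preliminaries

### 2.1. Wavelet tight frames

Let $W\in\mathbb R^{L\times n}$ satisfy $W^TW=I$, and put $Q=I-WW^T$. Fix weights $w_i\in(0,1]$ that are at least the Euclidean norms of the corresponding rows of $W$. The size of an index set $J$ is
$$|J|_w=\sum_{i\in J}w_i^2.$$
The choice $w_i\equiv1$ gives cardinality and the model of [1]. Smaller weights are useful for undecimated frames, whose coarse bands contain many elements of small norm.

### 2.2. Coded diffraction patterns

Let $U\in\mathbb C^{m_0\times n}$, $n\le m_0\le n^2$, be the unnormalized one- or two-dimensional DFT after zero padding. The case $m_0=n$ has no oversampling. We have $|U_{jl}|=1$ and $U^*U=m_0I$. Since $U_{jl}^2=U_{2j,l}$ and $j\mapsto2j$ is at most four-to-one,
$$\frac1{m_0}\sum_j\Big|\sum_lU_{jl}^2f_l\Big|^2\le4\|f\|^2\qquad(f\in\mathbb C^n).\tag{1}$$

Take $K$ masks $d^1,\dots,d^K$, $1\le K\le n$, whose entries are i.i.d. with modulus one and mean zero. Bipolar masks and uniform phase masks are examples. Put
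$$A=\frac1{\sqrt{Km_0}}\begin{pmatrix}U\operatorname{diag}(d^1)\\ \vdots\\ U\operatorname{diag}(d^K)\end{pmatrix},\qquad\text{so that }A^*A=I.\tag{2}$$

### 2.3. Probabilistic tools

**(T1)** [20, Theorem 6.7]. Let $X$ be a function of independent variables, and let $X_l$ be its infimum over the $l$-th variable. If $\sum_l(X-X_l)^2\le V$ always, then $\mathbb P(X-\mathbb EX>t)\le e^{-t^2/(2V)}$.

**(T2)** Let $X=\sum_lX_l$ be a sum of independent centered vectors in a real space of fixed dimension, and let $Y$ be a centered Gaussian vector. If the second and third derivatives of $\Phi$ are bounded by $M$, then
$$|\mathbb E\Phi(X)-\mathbb E\Phi(Y)|\le CM\Big(\sum_l\mathbb E\|X_l\|^3+\|\operatorname{Cov}X-\operatorname{Cov}Y\|\Big).$$
This is Lindeberg's replacement argument followed by Gaussian interpolation.

**(T3)** [21, Theorem 8.1.6]. Let a centered process $X_f$ have sub-Gaussian increments with respect to a metric of diameter $D$ and covering numbers $\mathcal C(t)$. With probability at least $1-2e^{-u^2}$,
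$$\sup_{f,f'}|X_f-X_{f'}|\le C\Big(\int_0^D\sqrt{\log\mathcal C(t)}\,dt+uD\Big).$$

## 3. Wavelet frame based model and algorithm

### 3.1. Wavelet frame based model

Let $A\in\mathbb C^{m\times n}$, $b\in\mathbb R_+^m$, $\kappa,\omega_1,\omega_2>0$ and $\epsilon\ge0$. Following [1], define
$$F_1(\alpha,\lambda)=\sum_{i=1}^Lw_i\big(\rho_1(\lambda_i)|\alpha_i|+\rho_2(\lambda_i)|\alpha_i|^2\big),\qquad F_2(\alpha,y)=\tfrac12\|AW^T\alpha-y\|^2+\tfrac\kappa2\|Q\alpha\|^2,$$
$$\Delta=\{y\in\mathbb C^m:\ \omega_1\||y|-b\|_1+\omega_2\||y|-b\|^2\le\epsilon\}.$$
The model minimizes $\delta F_1+F_2$ over $\alpha\in\mathbb C^L$, $y\in\Delta$ and $\lambda\in\mathbb R_+^L$. The recovered image is $W^T\alpha$. The following assumption from [1] is in force throughout.

**Assumption 1.** The functions $\rho_1,\rho_2:\mathbb R\to\mathbb R_+$ are coercive, convex and $C^2$, and $\rho_1''+\rho_2''>0$.

For $r>0$, let $\Lambda(r)$ be the unique minimizer of $\rho_1+r\rho_2$ on $\mathbb R_+$. Let $\lambda_{\max}$ be the largest eigenvalue of $WA^*AW^T+\kappa Q$.

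### 3.2. Algorithm based on proximal alternating linearization

Write $\Gamma_t(\zeta)=(|\zeta|-t)_+\operatorname{sgn}\zeta$.

**Algorithm 1.** Choose $x^0\in\mathbb C^n$, $\tau>0$ and $\theta,\eta\ge0$. Set $\alpha^0=Wx^0$ and $\lambda^{-1}=0$. For $k=0,1,\dots$:

1. Choose $y^k\in\arg\min_{y\in\Delta}F_2(\alpha^k,y)$.
2. Set $\lambda_i^k=\Lambda(|\alpha_i^k|)$ if $\alpha_i^k\ne0$, and $\lambda_i^k=\lambda_i^{k-1}$ otherwise.
3. Set $R_k=\sqrt{2F_2(\alpha^k,y^k)}$ and $\delta_k=\sqrt{\theta^2+\eta^2R_k^2}$.
4. Set $v^k=\alpha^k-\tau\nabla_\alpha F_2(\alpha^k,y^k)$ and
$$\alpha_i^{k+1}=\frac{\Gamma_{\tau\delta_kw_i\rho_1(\lambda_i^k)}(v_i^k)}{1+2\tau\delta_kw_i\rho_2(\lambda_i^k)}.\tag{3}$$

Thus $\alpha^{k+1}$ minimizes $\delta_kF_1(\cdot,\lambda^k)+\|\cdot-v^k\|^2/(2\tau)$. Formula (18) of [1] is the case $\tau=2/t$ with constant $\delta_k$. The condition $t>2\lambda_{\max}$ imposed there reads $\tau\lambda_{\max}<1$.

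**Lemma 1.** *(a) We have $y^k=r^k\circ\operatorname{sgn}(AW^T\alpha^k)$, where $r^k$ is the projection of $|AW^T\alpha^k|$ onto the convex set $\Delta\cap\mathbb R_+^m$. Moreover, $\|r^k-b\|\le\sqrt{\epsilon/\omega_2}$.*

*(b) The $\lambda_i^k$ lie in a compact interval depending only on $\rho_1,\rho_2$. If $\alpha^k$ converges, so does $\lambda^k$.*

### 3.3. Convergence results

The first result holds for all data and all starting points.

**Theorem 1.** *Let $A$ be injective, let $\rho_1,\rho_2$ be semi-algebraic, and let $\theta>0$, $\eta\ge0$ and $\tau\lambda_{\max}<2$.*

*(i) We have $\sum_k\|\alpha^{k+1}-\alpha^k\|<\infty$, and $(\alpha^k,\lambda^k,\delta_k)$ has a limit $(\alpha^\infty,\lambda^\infty,\delta_\infty)$. If $AW^T\alpha^\infty$ has no zero entry, then $y^k$ also converges.*

*(ii) For every cluster point $y^\infty$ of $y^k$, the triple $(\alpha^\infty,y^\infty,\lambda^\infty)$ is a Nash equilibrium of $\delta_\infty F_1+F_2$. That is, each block minimizes this function when the other two are fixed.*

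Semi-algebraicity is not among the hypotheses in [1], but the proof there uses it. At zero entries of $AW^T\alpha^\infty$, we do not assert the convergence of $y^k$ stated in [1].

The main result needs no semi-algebraicity. Its setting is the following.

**Assumption 2.**

(i) The matrix $A$ is given by (2), with $n\ge2$ and $L\le n^2$. Also, $0<\tau\le1$, $\tau\kappa<2$ and $\min_{\mathbb R_+}\rho_1>0$.

(ii) The image $x$ and the start $x^0$ are fixed unit vectors with $\|x\|_\infty,\|x^0\|_\infty\le\mu$ and $|\langle x,x^0\rangle|\ge p_0>0$.

(iii) A set $S$ contains the support of $Wx^0$, and $|S|_w\le s$ for some $s\ge1$.

The algorithm does not know $S$. Let $\sigma$ be any number with
$$\sigma\ge\|b-|Ax|\|+\sqrt{\epsilon/\omega_2}+\|(Wx)_{S^c}\|,$$
and put $e_k=\min_{|\omega|=1}\|\alpha^k-\omega Wx\|$. Since $\|W^T\|=1$, this quantity also bounds the error of the image $W^T\alpha^k$.

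**Theorem 2.** *Under Assumption 2 there are constants $C_*,c_*,C>0$ and $\gamma\in(0,1)$, depending only on $p_0,\tau,\kappa,\rho_1,\rho_2$, such that the following holds with probability at least $1-n^{-10}$. For all data and parameters satisfying*
$$\sigma\le c_*,\qquad\theta\ge\eta\sigma,\qquad C_*\mu\log^{5/2}n\le\theta+\eta\le\frac{c_*}{\sqrt s},\tag{4}$$
*Algorithm 1 has these properties.*

*(i) For every $k\ge0$,*
$$e_k\le C(1-\gamma)^k+C(\sigma+\sqrt s\,\theta).\tag{5}$$

*(ii) If $\sigma=\theta=0$, then $\lambda^k$ converges, and there is a unimodular $\omega$ such that*
$$\|\alpha^k-\omega Wx\|+\|y^k-\omega Ax\|\le C(1-\gamma)^k\qquad(k\ge0).$$

The last range in (4) is nonempty when $s\le c\mu^{-2}/\log^5n$. Its lower endpoint does not involve $s$, so the sparsity need not be known. The choice $\theta=\eta\sigma$ gives a final error $O(\sigma)$.

The choice $\eta=0$, $\theta=C_*\mu\log^{5/2}n$ is the constant-parameter scheme of [1]. Under the hypotheses of both theorems, the Nash equilibrium to which it converges therefore lies within $C(\sigma+\mu\sqrt s\log^{5/2}n)$ of the true coefficients, up to a global phase.

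**Corollary 1.** *Let Assumption 2(i) hold with one mask and no oversampling. Let $x$ be a fixed nonnegative unit vector with $\|x\|_\infty\le M_0/\sqrt n$, and let $x^0=n^{-1/2}(1,\dots,1)^T$. Suppose that $Wx$ and $Wx^0$ are supported in a set $S$ with $|S|_w\le s$, where $1\le s\le cn/\log^5n$. Take $b=|Ax|$, $\epsilon=\theta=0$ and $\eta=Cn^{-1/2}\log^{5/2}n$. Here $c,C$ are suitable constants depending only on $M_0,\tau,\kappa,\rho_1,\rho_2$. Then, with probability at least $1-n^{-10}$, the images $W^T\alpha^k$ converge linearly to a unimodular multiple of $x$.*

Indeed, $1=\|x\|^2\le\|x\|_\infty\|x\|_1$ gives $\langle x,x^0\rangle\ge1/M_0$, so Theorem 2 applies. The pattern consists of only $n$ real numbers, so this sparsity range is within a factor $\log^5n$ of the limit set by counting parameters.

**Remark.** The condition $\min\rho_1>0$ admits, for example, $\rho_1(\lambda)=1+\lambda^2$. It excludes the two example patterns of [1], whose $\ell_1$ weight vanishes at zero. Our rule for $\delta_k$ follows the residual-driven principle of [1], but differs from the exponential and percentile formulas used there. Theorem 2 does not cover octanary masks or a random Gaussian start.

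## 4. Conclusions

For flat, frame-sparse images and a flat, sparse, correlated start, the wavelet frame iteration converges to the true image under the parameter conditions of Theorem 2. One random unimodular mask is enough. A penalty parameter proportional to the residual removes the thresholding bias and gives exact recovery from noiseless data. It remains to reduce the logarithmic factors and to treat Huber-type weights and uncorrelated starts.

## 5. Proofs

### 5.1. Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** Membership in $\Delta$ depends only on $|y|$. For fixed moduli, the distance to $AW^T\alpha^k$ is smallest exactly when the phases agree wherever both entries are nonzero. This gives (a).

Both $\rho_1'$ and $\rho_2'$ are eventually positive, so $\Lambda$ is bounded. It is continuous by uniqueness of the minimizer. Comparing the minimizers for two values of $r$ shows that $\rho_1\circ\Lambda$ and $\rho_2\circ\Lambda$ are monotone. Hence the cluster points of $\Lambda(r)$ as $r\downarrow0$ form an interval on which $\rho_1+\rho_2$ is constant. By strict convexity, this interval is a point, so $\Lambda$ extends continuously to $0$.

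Now let $\alpha_i^k$ converge. If it is eventually zero, then $\lambda_i^k$ is eventually constant. Otherwise $\lambda_i^k=\Lambda(|\alpha_i^{k'}|)$ for large $k$, where the last index $k'\le k$ with $\alpha_i^{k'}\neq0$ tends to infinity. In both cases $\lambda_i^k$ converges. ∎

**Proof of Theorem 1.** The function
$$\Psi(u)=\frac{2u}{\theta+\sqrt{\theta^2+2\eta^2u}}\qquad(u\ge0)$$
is smooth, concave, increasing, unbounded and semi-algebraic. It satisfies $\Psi'(F_2(\alpha^k,y^k))=1/\delta_k$. Let $\mathcal E=F_1+\Psi(F_2)$ on $\mathbb C^L\times\Delta\times\mathbb R_+^L$, and $\mathcal E=+\infty$ elsewhere. Put $\ell_k=\|\alpha^{k+1}-\alpha^k\|$ and $\xi^k=(\alpha^{k+1},y^k,\lambda^k)$.

The subproblem solved by (3) is $1/\tau$-strongly convex. Therefore
$$(\delta_kF_1+F_2)(\xi^k)\le(\delta_kF_1+F_2)(\alpha^k,y^k,\lambda^k)-\Big(\frac1\tau-\frac{\lambda_{\max}}2\Big)\ell_k^2.$$
Divide by $\delta_k$, and use the concavity of $\Psi$ and the optimality of $y^k,\lambda^k$. This gives
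$$\mathcal E(\xi^k)\le\mathcal E(\xi^{k-1})-\frac1{\delta_k}\Big(\frac1\tau-\frac{\lambda_{\max}}2\Big)\ell_k^2.\tag{6}$$
In particular, $F_2$ is bounded along the iterates. Since $A$ is injective, $\kappa>0$ and $\Delta$ is compact, the sequences $\alpha^k$ and $\delta_k$ are bounded.

Write $\mathcal F=\Psi(F_2)$. The optimality conditions of the three updates show that
$$\begin{pmatrix}\nabla_\alpha\mathcal F(\alpha^{k+1},y^k)-\nabla_\alpha\mathcal F(\alpha^k,y^k)-(\alpha^{k+1}-\alpha^k)/(\tau\delta_k)\\ \nabla_y\mathcal F(\alpha^{k+1},y^k)-\nabla_y\mathcal F(\alpha^k,y^k)\\ \nabla_\lambda F_1(\alpha^{k+1},\lambda^k)-\nabla_\lambda F_1(\alpha^k,\lambda^k)\end{pmatrix}$$
is a Fréchet subgradient of $\mathcal E$ at $\xi^k$. Its norm is at most $C\ell_k$, because the iterates are bounded and $\delta_k\ge\theta$.

Let $D_k=\mathcal E(\xi^k)-\lim_j\mathcal E(\xi^j)$. If some $D_k$ vanishes, then (6) shows that $\alpha^k$ is eventually constant. Otherwise, note that $\mathcal E$ is semi-algebraic and is constant on the compact cluster set of $\xi^k$. The uniform Kurdyka–Łojasiewicz inequality [14, Lemma 6] provides a concave increasing $\varphi\ge0$ such that
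$$\varphi'(D_k)\operatorname{dist}(0,\partial\mathcal E(\xi^k))\ge1$$
for large $k$. Together with (6), this gives $\ell_{k+1}^2\le C\ell_k(\varphi(D_k)-\varphi(D_{k+1}))$, and hence
$$2\ell_{k+1}\le\ell_k+C\big(\varphi(D_k)-\varphi(D_{k+1})\big).$$
Summation yields $\sum_k\ell_k<\infty$.

The residual $R_k$ is a continuous function of $\alpha^k$, so $\delta_k$ converges. Lemma 1 gives the rest of (i).

Finally, pass to the limit along a subsequence with $y^k\to y^\infty$. The minimality of $y^k$ and $\lambda^k$ is preserved. By (3), $\alpha^\infty$ is a fixed point of the proximal gradient map of the convex function $\delta_\infty F_1(\cdot,\lambda^\infty)+F_2(\cdot,y^\infty)$, so it minimizes that function. ∎

### 5.2. Uniform estimates for one mask

In this subsection $K=1$, $m=m_0$ and $d=d^1$. Write $\hat h=U(d\circ h)$. Let $\operatorname{av}$ denote the average over the $m$ frequencies, and let $\|\xi\|_{\rm av}^2=\operatorname{av}|\xi|^2$. For every mask, $\|\hat h\|_{\rm av}=\|h\|$.

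**Lemma 2.** *Let $f_1,\dots,f_r$, $r\le3$, be fixed vectors with $\|f_i\|\le1$ and $\|f_i\|_\infty\le\nu$. Let $\Phi_j:\mathbb C^r\to\mathbb R$ have first and second derivatives bounded by $M_j$, and let $M^2=\operatorname{av}M_j^2$. Then $X=\operatorname{av}\Phi_j(\hat f_{1j},\dots,\hat f_{rj})$ satisfies*
$$\mathbb P(|X-\mathbb EX|>t)\le2\exp\big(-ct^2/(M\nu)^2\big).$$

**Proof.** Let $\xi_j^i\in\mathbb C$ be the gradient of $\Phi_j$ in its $i$-th variable at the current point. By Taylor's formula, changing $d_l$ changes $X$ by at most
$$2\nu\sum_i\big|\operatorname{av}_j(\overline{\xi_j^i}\,U_{jl})\big|+CM\sum_i|f_{il}|^2.$$
The columns of $U$ are orthonormal for $\operatorname{av}$, and $\sum_l|f_{il}|^4\le\nu^2$. By Bessel's inequality, the squares of these bounds sum over $l$ to at most $CM^2\nu^2$. Apply (T1) to $X$ and $-X$. ∎

Let $x_1,\dots,x_r$, $r\le2$, be fixed orthonormal vectors with $\|x_i\|_\infty\le\mu$. Let $\Pi$ project onto their orthogonal complement. For $N\ge1$, set
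$$\mathcal T_N=\{\Pi W^T\beta:\ \|\beta\|\le1,\ |\operatorname{supp}\beta|_w\le N\}.$$

Each such $\beta$ has $\sum_iw_i|\beta_i|\le\sqrt N$. Hence $\mathcal T_N$ lies in the convex hull of $4L$ vectors of norm at most $\sqrt{2N}$. Every point of this hull is within $\sqrt{2N/k}$ of an average of $k$ of these vectors, by Maurey's sampling argument. Consequently, for $\varepsilon\in(0,1)$, there is a deterministic $\varepsilon$-net $\mathcal N\subset\mathcal T_N$ with
$$\log|\mathcal N|\le C\varepsilon^{-2}N\log n.\tag{7}$$
Since $n\ge\mu^{-2}$, the hypotheses below force $n$ to be large when $c$ is small.

The next lemma is the independence property mentioned in the introduction.

**Lemma 3.** *Let $\Phi:\mathbb C^r\times\mathbb C\to\mathbb R$ be $1$-Lipschitz, and let $\varepsilon\in(0,1)$. Put $g=(\hat x_1,\dots,\hat x_r)$, and let $\mathbf G$ be a standard complex Gaussian vector in $\mathbb C^r$. If $1\le N\le c(\varepsilon)\mu^{-2}/\log n$, then with probability at least $1-Cn^{-20}$,*
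$$\sup_{h\in\mathcal T_N}\big|\operatorname{av}\big(\Phi(g_j,\hat h_j)-\mathbb E_{\mathbf G}\Phi(\mathbf G,\hat h_j)\big)\big|\le\varepsilon.$$

**Proof.** It suffices to obtain the bound $C\varepsilon$. Mollify $\Phi$ at scale $\varepsilon$, and subtract its Gaussian mean in the first variable. We may then assume that $\Phi$ is $2$-Lipschitz, that its derivatives of orders one to three are bounded by $M=M(\varepsilon)$, and that $\mathbb E\Phi(\mathbf G,\zeta)=0$ for all $\zeta$. The average is $2$-Lipschitz in $h$, so it is enough to treat $h\in\mathcal N$.

Fix such an $h$. For a small constant $c_1=c_1(\varepsilon)$, put
$$\nu^2=\frac{c_1}{N\log n},\qquad B=\{l:|h_l|>\nu\}.\tag{8}$$
Then $|B|\le\nu^{-2}$ and $\|(x_i)_B\|\le\mu/\nu$. We may assume $\mu\le\nu\le1$. Replacing each $x_i$ by $(x_i)_{B^c}$ changes the average by at most $C\mu/\nu$.

After this replacement, condition on $d_B$. All remaining random terms come from vectors with entries at most $\nu$. By Lemma 2, the average is within $\varepsilon$ of its conditional mean, except with probability $2\exp(-c\varepsilon^2/(M\nu)^2)$. By (7), this is at most $2n^{-20}/|\mathcal N|$ when $c_1$ is small.

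To estimate the conditional mean, fix $j$ and consider
$$X=\sum_{l\notin B}U_{jl}d_l\,(x_{1l},\dots,x_{rl},h_l).$$
Compare $X$ with $(\mathbf G,Y)$, where $Y$ is a centered Gaussian, independent of $\mathbf G$, with the real covariance of the last coordinate of $X$.

- The third moments in (T2) sum to at most $C\nu$.
- The Hermitian covariances differ by at most $C\mu/\nu$, because the $x_i$ are orthonormal and orthogonal to $h$.
- The pseudo-covariances differ by terms $\mathbb E(d_1^2)\sum_{l\notin B}U_{jl}^2x_{il}f_l$ with $f\in\{x_1,\dots,x_r,h\}$. By (1), their moduli have average at most $2\mu$ over $j$.

Since $\mathbb E\Phi(\mathbf G,\zeta+Y)=0$ for every $\zeta$, (T2) bounds the modulus of the conditional mean by $CM(\nu+\mu/\nu)$. This is at most $\varepsilon$ if first $c_1$ and then $c(\varepsilon)$ are small. A union bound over $\mathcal N$ finishes the proof. ∎

Exact recovery requires test functions of quadratic growth. Let $\mathcal O$ be the class of locally Lipschitz functions $\Omega:\mathbb C\to\mathbb R$ with $\Omega(0)=0$ and $|\nabla\Omega(\zeta)|\le|\zeta|$ almost everywhere. They satisfy
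$$|\Omega(\zeta)-\Omega(\zeta')|\le(|\zeta|+|\zeta'|)\,|\zeta-\zeta'|.\tag{9}$$

**Lemma 4.** *Take $r=1$ and $x_1=x$. Let $\phi:\mathbb C\to\mathbb R$ be smooth and bounded, with bounded derivatives up to order three and $\mathbb E\phi(G)=0$. Let $\Omega\in\mathcal O$ and $\varepsilon\in(0,1)$. If $1\le N\le c(\phi,\varepsilon)\mu^{-2}/\log^5n$, then with probability at least $1-Cn^{-20}$,*
$$\sup_{h\in\mathcal T_N}\big|\operatorname{av}\phi(\hat x)\Omega(\hat h)\big|\le\varepsilon.$$

**Proof.** By (9), the average is $C(\phi)$-Lipschitz in $h$ on the unit ball. It therefore suffices to obtain the bound $C(\phi)\varepsilon$ on $\mathcal N$. For $h\in\mathcal N$, define $B$ by (8) and write $\hat h=\xi+\xi'$, where $\xi=\widehat{h_B}$ and $\xi'=\widehat{h_{B^c}}$. Fix a smooth cutoff $\chi_0$ with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$.

*Step 1: $\xi'$ has little energy on small sets.* Let $\psi(\zeta)=|\zeta|^2\chi_0(\varepsilon|\zeta|)$. Since $\mathbb E|\xi_j'|^4\le3$,
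$$\mathbb E\operatorname{av}\big(|\xi'|^2-\psi(\xi')\big)\le3\varepsilon^2.$$
The term $\operatorname{av}|\xi'|^2$ is not random. Apply Lemma 2 to $\operatorname{av}\psi(\xi')$, and take a union bound. For small $c_1$, with probability at least $1-2n^{-20}$, every $h\in\mathcal N$ satisfies
$$\operatorname{av}\big(|\xi'|^2\mathbf 1_{\{|\xi'|>2/\varepsilon\}}\big)\le4\varepsilon^2.$$
On this event,
$$\operatorname{av}\big(|\xi'|^2\mathbf 1_J\big)\le12\varepsilon^2\qquad\text{whenever }|J|\le2\varepsilon^4m.\tag{10}$$

*Step 2: reduction to a deterministic class.* Put $\Omega^\flat(\zeta)=\Omega(\zeta)\chi_0(\varepsilon^2|\zeta|)$ and $\Omega^\sharp=\Omega-\Omega^\flat$. The function $\phi(g)\Omega^\flat(\zeta)$ has Lipschitz constant at most $C(\phi,\varepsilon)$ and Gaussian mean zero in $g$. By Lemma 3, its contribution is at most $\varepsilon$.

The function $\Omega^\sharp$ belongs to an absolute multiple of $\mathcal O$ and vanishes for $|\zeta|\le\varepsilon^{-2}$. The set where $|\xi|$ or $|\hat h|$ exceeds $\varepsilon^{-2}$ has at most $2\varepsilon^4m$ elements. By (9), (10) and the Cauchy–Schwarz inequality,
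$$\operatorname{av}\big|\Omega^\sharp(\hat h)-\Omega^\sharp(\xi)\big|\le C\varepsilon.$$
Put $N'=\nu^{-2}$, so that $1\le N'\le n$. We have $\xi=Uf$ with $f=d\circ h_B$, and $f$ belongs to
$$\mathcal V=\{f\in\mathbb C^n:\ \|f\|\le1,\ \|f\|_1\le\sqrt{N'}\}.$$
This set does not depend on the mask. It remains to bound $X_f=\operatorname{av}\phi(\hat x)\Omega^\sharp(Uf)$ uniformly on $\mathcal V$.

*Step 3: chaining.* By (T2),
$$|\mathbb E\phi(\hat x_j)|\le C\Big(\mu+\Big|\sum_lU_{jl}^2x_l^2\Big|\Big).$$
Thus (1) gives $\|\mathbb E\phi(\hat x)\|_{\rm av}\le C\mu$. Also, $\|\Omega^\sharp(Uf)\|_{\rm av}\le C\|Uf\|_\infty\|f\|\le C\sqrt{N'}$. Hence $|\mathbb EX_f|\le C\mu\sqrt{N'}$.

By (9),
$$\|\Omega^\sharp(Uf)-\Omega^\sharp(Uf')\|_{\rm av}\le C\|U(f-f')\|_\infty.$$
Lemma 2 now shows that $X_f-\mathbb EX_f$ has sub-Gaussian increments for the metric $C\mu\|U(f-f')\|_\infty$.

In the norm $\|U\cdot\|_\infty$, the set $\mathcal V$ has diameter at most $2\sqrt{N'}$. For $t\le2\sqrt{N'}$, its covering numbers satisfy
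$$\log\mathcal C(t)\le\min\big\{CN't^{-2}\log^2n,\ 2n\log(1+2\sqrt n/t)\big\}.$$
The second bound is the volume estimate. For the first, write $f$ as the mean of a random vector taking one of the $4n$ values $\pm\sqrt{2N'}$ or $\pm\mathrm i\sqrt{2N'}$ times a coordinate vector. By Hoeffding's inequality, the average of $k$ independent copies has expected error at most $C\sqrt{N'\log m/k}$ in this norm. There are at most $(4n)^k$ such averages.

Splitting the entropy integral at $t=1/n$ bounds it by $C\sqrt{N'}\log^2n$. Since $X_0=0$, (T3) with $u=\log^2n$ gives
$$\sup_{f\in\mathcal V}|X_f|\le C\mu\sqrt{N'}\log^2n=Cc_1^{-1/2}\mu\sqrt N\log^{5/2}n$$
with the required probability. The right side is at most $\varepsilon$ when $c(\phi,\varepsilon)$ is small. ∎

### 5.3. The amplitude projection near the image

Write $P(z)=|Ax|\circ\operatorname{sgn}(Az)$, with any choice of signs at zero entries. Define
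$$E(g,\zeta)=|g|\operatorname{sgn}(g+\zeta)-g,\qquad\mathfrak m(t)=\frac1{2\pi}\int_{-\pi}^\pi\operatorname{sgn}(1+te^{\mathrm i\vartheta})\,d\vartheta.$$
The triangle inequality gives $|E(g,\zeta)|\le2\min\{|g|,|\zeta|\}$.

**Lemma 5.** *The function $\mathfrak m$ is continuous and positive on $[0,\infty)$. For every $\zeta\in\mathbb C$,*
$$\mathbb E|E(G,\zeta)|^2\le\tfrac78|\zeta|^2.$$

**Proof.** Continuity follows from dominated convergence, and $\mathfrak m(1)=2/\pi$. Expanding $(1+u)^{1/2}(1+\bar u)^{-1/2}$ gives
$$\mathfrak m(t)=\sum_{k\ge0}\binom{1/2}k\binom{-1/2}kt^{2k}\quad(t<1),\qquad\mathfrak m(t)=\sum_{k\ge0}\binom{1/2}{k+1}\binom{-1/2}kt^{-2k-1}\quad(t>1).$$
In the first series, every term with $k\ge1$ has a negative coefficient. Hence $1-\mathfrak m(t)\le(1-2/\pi)t^2$ for $t\le1$.

All terms of the second series are positive, so $\mathfrak m(t)\ge1/(2t)+1/(16t^3)$ for $t>1$. With $u=1/t$, this gives
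$$\frac{2(1-\mathfrak m(t))}{t^2}\le2u^2-u^3-\frac{u^5}8\le\frac78,$$
because the polynomial increases on $[0,1]$.

Thus $\mathfrak m>0$ and $2(1-\mathfrak m(t))\le\frac78t^2$ everywhere. Averaging first over the phase of $G$ gives
$$\mathbb E|E(G,\zeta)|^2=\mathbb E\big[2|G|^2\big(1-\mathfrak m(|\zeta|/|G|)\big)\big]\le\tfrac78|\zeta|^2.\qquad∎$$

**Proposition 1.** *Let $\Pi$ project onto $x^\perp$. For each $\varepsilon\in(0,1)$ there are $c,C$, depending only on $\varepsilon$, with the following property. If $1\le N\le c\mu^{-2}/\log^5n$, then with probability at least $1-Cn^{-18}$,*
$$\|P(x+h)-Ax\|\le0.95\|h\|+\varepsilon\|\beta\|+C\|u\|$$
*for all $h=\Pi W^T\beta+u$ with $\|\beta\|\le1$, $|\operatorname{supp}\beta|_w\le N$ and $u\in\mathbb C^n$.*

**Proof.** The square of the left side is an average over the masks. It therefore suffices to treat one mask with failure probability $Cn^{-19}$.

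*Step 1: a majorant with separated variables.* Parametrize $\zeta\ne0$ by
$$\varpi(\zeta)=\big(\operatorname{sgn}\zeta,\ |\zeta|/(1+|\zeta|)\big),$$
which lies in the compact cylinder $\mathcal K=\{|\omega|=1\}\times[0,1]$. Set $\Theta(g,\varpi(\zeta))=|E(g,\zeta)|^2/|\zeta|^2$ for $g\ne-\zeta$, and give $\Theta$ the value $4$ at $g=-\zeta$. On the ends of the cylinder, set
$$\Theta(g,(\omega,0))=\big(\operatorname{Im}(\omega\,\overline{\operatorname{sgn}g})\big)^2\ \ (g\ne0),\qquad\Theta(0,(\omega,0))=4,\qquad\Theta(g,(\omega,1))=0.$$
Then $0\le\Theta\le4$. The function is continuous except at points where it was assigned the value $4$, so it is upper semicontinuous. By Lemma 5 and direct evaluation at the ends, $\mathbb E\Theta(G,\varpi)\le7/8$ for every $\varpi\in\mathcal K$.

A bounded upper semicontinuous function is a decreasing limit of bounded Lipschitz functions. For each $\varpi$, choose such a majorant whose Gaussian mean at $\varpi$ is at most $0.88$. Mollify it in $g$ and add a small constant. This gives a smooth function $\phi(g)$, bounded together with its derivatives, such that $\mathbb E\phi(G)\le0.9$ and $\phi\ge\Theta(\cdot,\varpi')$ for all $\varpi'$ near $\varpi$.

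By compactness, finitely many such functions $\phi_i$ suffice. Take a subordinate Lipschitz partition of unity $\chi_i$ on $\mathcal K$, and put $\Omega_i(\zeta)=|\zeta|^2\chi_i(\varpi(\zeta))$. Then
$$|E(g,\zeta)|^2\le\sum_i\phi_i(g)\Omega_i(\zeta),\qquad\Omega_i\ge0,\qquad\sum_i\Omega_i(\zeta)=|\zeta|^2.$$
These functions are universal, and each $\Omega_i$ belongs to $C\mathcal O$. With $\phi_i^0=\phi_i-\mathbb E\phi_i(G)$, it follows that
$$\|P(x+h)-Ax\|^2\le0.9\|h\|^2+\mathcal B(h),\qquad\mathcal B(h)=\sum_i\operatorname{av}\phi_i^0(\hat x)\Omega_i(\hat h).\tag{11}$$

*Step 2: uniformity in the scale.* For $0<t\le1$, put $\Omega_{i,t}(\zeta)=t^{-2}\Omega_i(t\zeta)$. These functions belong to $C\mathcal O$ with the same constant, and
$$|\Omega_{i,t}(\zeta)-\Omega_{i,t'}(\zeta)|\le C|t-t'|\,|\zeta|^3.$$
Apply Lemma 4 to $\phi_i^0$ and $\Omega_{i,t}/C$ for all $i$ and all $t\in\{1/n,2/n,\dots,1\}$. Since $\|\hat f\|_\infty\le\sqrt n$ for $\|f\|\le1$, rounding $t$ to this grid costs at most $Cn^{-1/2}$.

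For $\beta\neq0$, take $t=\|\beta\|$ and note that $\Pi W^T\beta/t\in\mathcal T_N$. We obtain
$$\mathcal B(\Pi W^T\beta)\le\tfrac12\varepsilon^2\|\beta\|^2$$
for all admissible $\beta$, with failure probability $Cn^{-19}$. By (9),
$$\mathcal B(h)\le\tfrac12\varepsilon^2\|\beta\|^2+C(2\|\beta\|+\|u\|)\|u\|\le\varepsilon^2\|\beta\|^2+C(\varepsilon)\|u\|^2.$$
Substitute this into (11), and use $\sqrt{0.9}<0.95$. ∎

### 5.4. The amplitude projection away from the image

Let $x,x'$ be orthonormal. For $z=px+qx'$ with $p>0$ and $q\ge0$, put $Z=pG+qG'$ and define
$$\mathcal G(z)=\mathbb E\big[(\bar Gx+\bar G'x')\,|G|\operatorname{sgn}Z\big].$$
Fix $e_*=1/100$.

**Lemma 6.** *Let $z_*^0=px+qx'$ be a unit vector with $p\ge p_0$ and $q\ge0$, and let*
$$z_*^{k+1}=(1-\tau)z_*^k+\tau\mathcal G(z_*^k).$$
*There are positive constants $p_1,c_2,K_0$, depending only on $p_0,\tau$, with the following properties.*

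*(a) Every $z_*^k$ has norm at most $1$, first coordinate at least $p_1$, and nonnegative second coordinate.*

*(b) The first index $k_0$ with $\|z_*^{k_0}-x\|\le e_*/2$ is at most $K_0$.*

*(c) For $k<k_0$, we have $\|\mathcal G(z_*^k)-z_*^k\|\ge c_2$.*

**Proof.** The map $\mathcal G$ is continuous and depends only on $q/p$. It equals $x$ when $q=0$, and $\|\mathcal G(z)\|\le1$ by Bessel's inequality.

Use the Gaussian identity $\mathbb E[\bar Gf]=\mathbb E[\partial_Gf]$, together with $\partial_Z\operatorname{sgn}Z=1/(2|Z|)$ and $\partial_G|G|=\overline{\operatorname{sgn}G}/2$. These are weak Wirtinger derivatives, and all terms are integrable. We get
$$\mathcal G(z)=\mathbb E\Big[\frac{|G|}{2|Z|}\Big]z+\frac\varsigma2x,\qquad\varsigma=\mathbb E\,\mathfrak m\Big(\frac{q|G'|}{p|G|}\Big).\tag{12}$$
By Lemma 5 and compactness, $\varsigma\ge\varsigma_0>0$ for $q/p\le1/p_0$.

One step therefore maps $(p,q)$ to $(p^+,q^+)=(ap+\tau\varsigma/2,\ aq)$, where $a>0$ and $ap\le p^+\le1$. Hence
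$$p^+\ge\frac{\tau\varsigma_0}2,\qquad\frac{q^+}{p^+}\le\frac{q/p}{1+\tau\varsigma_0/2}.$$
This proves (a) and shows that $\mathcal G(z_*^k)\to x$, uniformly in the start. Since
$$\|z_*^{k+1}-x\|\le(1-\tau)\|z_*^k-x\|+\tau\|\mathcal G(z_*^k)-x\|,$$
we obtain (b).

By (12), $\mathcal G(z)$ is not parallel to $z$ when $q>0$. Thus $x$ is the only fixed point of $\mathcal G$, and (c) follows by compactness in the coordinates $(p,q)$. ∎

**Proposition 2.** *Let $x,x'$ be fixed orthonormal vectors with entries at most $\mu$ in modulus. Fix $z_*=px+qx'$ with $p\ge p_1$, $q\ge0$ and $\|z_*\|\le1$. For each $\varepsilon\in(0,1)$ there are $c,\varepsilon'>0$, depending only on $\varepsilon,p_1$, with the following property. If $1\le N\le c\mu^{-2}/\log n$, then with probability at least $1-Cn^{-18}$,*
$$\big\|\big(W(A^*P(z)-\mathcal G(z_*))\big)_J\big\|\le\varepsilon$$
*for all $\|z-z_*\|\le\varepsilon'$ and all $|J|_w\le N$.*

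**Proof.** The vector $A^*P(z)$ is an average over the masks, so we may take $K=1$. It suffices to obtain the bound $C\varepsilon$. For $H\ge1$, put
$$\chi(g,g')=\chi_0\Big(\frac{|g|+|g'|}H\Big)\big(1-\chi_0(H|pg+qg'|)\big),\qquad\Phi=\chi\,|g|\operatorname{sgn}(pg+qg').$$
The function $\Phi$ is odd and compactly supported, with bounds and Lipschitz constant depending only on $H$. Choose $H=H(\varepsilon,p_1)$ so that $\mathbb E[(1-\chi(G,G'))|G|^2]\le\varepsilon^2$.

We apply Lemma 3 with $r=2$ to finitely many Lipschitz functions. Applied to $\chi|g|^2$, and combined with $\operatorname{av}|\hat x|^2=1$, it gives $\operatorname{av}((1-\chi)|\hat x|^2)\le2\varepsilon^2$. On the support of $\chi$, we have $|g|\le2H$ and $|pg+qg'|\ge1/H$. The inequality $|\operatorname{sgn}a-\operatorname{sgn}a'|\le2|a-a'|/|a'|$ therefore gives
$$\|\sqrt m\,P(z)-\Phi(\hat x,\hat x')\|_{\rm av}\le2\varepsilon+4H^2\|z-z_*\|.$$
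Take $\varepsilon'=\varepsilon/H^2$. Then $A^*P(z)$ is within $6\varepsilon$ of
$$\xi=m^{-1/2}A^*\Phi(\hat x,\hat x').$$

For any $f$, we have $\langle f,\xi\rangle=\operatorname{av}(\overline{\hat f}\,\Phi)$. Apply Lemma 3 to the real and imaginary parts of $\bar g\Phi$ and $\bar g'\Phi$. It shows that the components of $\xi-\mathcal G(z_*)$ along $x$ and $x'$ are at most $C\varepsilon$.

For $h\in\mathcal T_N$, project each $\hat h_j$ onto the disc of radius $H'=(1+\|\Phi\|_\infty)/\varepsilon$. This changes $\langle h,\xi\rangle$ by at most
$$\|\Phi\|_\infty\operatorname{av}\big(|\hat h|\mathbf 1_{\{|\hat h|>H'\}}\big)\le\varepsilon.$$
The truncated test function is Lipschitz. Its Gaussian mean in $(g,g')$ is zero because $\Phi$ is odd. Hence Lemma 3 gives $|\langle h,\xi\rangle|\le C\varepsilon$ for all $h\in\mathcal T_N$.

Finally, let $\beta$ be a unit vector supported in $J$. Then $W^T\beta$ is the sum of an element of $\mathcal T_N$ and a vector of norm at most one in $\operatorname{span}\{x,x'\}$. Since $\mathcal G(z_*)$ lies in that span,
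$$|\langle W^T\beta,\xi-\mathcal G(z_*)\rangle|\le C\varepsilon.$$
Taking the supremum over $\beta$ proves the claim. ∎

### 5.5. Proof of Theorem 2

Put
$$z^k=W^T\alpha^k,\qquad J_k=S\cup\operatorname{supp}\alpha^k,\qquad N_0=(C_*^2\mu^2\log^5n)^{-1}.$$
Taking $c_*\le1$, condition (4) gives $N_0\ge(\theta+\eta)^{-2}\ge s$. We shall use $N=C_1N_0$ for a constant $C_1\ge1$. The constants $C$ below do not depend on $C_1$, $C_*$ or $c_*$.

Lemma 1(a) and $A^*A=I$ give
$$\|y^k-P(z^k)\|\le\sigma,\qquad v^k=(1-\tau\kappa)Q\alpha^k+W\big((1-\tau)z^k+\tau A^*y^k\big).\tag{13}$$

**Step 1: the thresholding step.** For every $a\in\mathbb C^L$ with $\|a\|\le1$, we claim that
$$\|\alpha^{k+1}-a\|\le\|(v^k-a)_{J_{k+1}}\|+2\|a_{S^c}\|+C\sqrt s\,\delta_k,\tag{14}$$
and that, if $\delta_k>0$,
$$|J_{k+1}|_w\le s+C\delta_k^{-2}\|(v^k)_{S^c}\|^2.\tag{15}$$

Let $\mathcal M$ be the map $v^k\mapsto\alpha^{k+1}$ defined by (3). It is nonexpansive in each coordinate, and $\mathcal Mv^k-\mathcal Ma_S$ is supported in $J_{k+1}$. By Lemma 1(b),
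$$|(\mathcal Ma)_i-a_i|\le C\delta_k(w_i+|a_i|),$$
so $\|\mathcal Ma_S-a_S\|\le C\sqrt s\,\delta_k$. The triangle inequality gives (14).

If $\alpha_i^{k+1}\ne0$, then $|v_i^k|>\tau\delta_kw_i\min_{\mathbb R_+}\rho_1$. Squaring and summing over such $i\notin S$ gives (15).

**Step 2: contraction near the image.** Define $\gamma>0$ by
$$1-3\gamma=\max\{|1-\tau\kappa|,\ 1-0.04\tau\}.$$
Work on the event of Proposition 1 with $\varepsilon=\gamma/2$. Suppose that $e_k\le e_*$ and $|J_k|_w\le N$.

After multiplying $\alpha^k$, $y^k$ and $\alpha^{k+1}$ by a common phase, we may assume $e_k=\|\alpha^k-Wx\|$. Then $t=\langle x,z^k\rangle$ is real and at least $0.99$, and $z^k=t(x+h)$ with $h=\Pi z^k/t$. We have $h=\Pi W^T\beta+u$, where
$$\beta=\frac{\alpha^k-(Wx)_S}t,\qquad u=-\frac{\Pi W^T(Wx)_{S^c}}t.$$
Here $\|h\|\le\|z^k-x\|/0.99$, $\|\beta\|\le2(e_k+\sigma)\le1$ and $\|u\|\le2\sigma$. Since $P$ is invariant under positive scaling, Proposition 1 and (13) give
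$$\|y^k-Ax\|\le0.96\|z^k-x\|+\gamma e_k+C\sigma.\tag{16}$$

The ranges of $Q$ and $W$ are orthogonal, and $e_k^2=\|Q\alpha^k\|^2+\|z^k-x\|^2$. Therefore (13) and (16) imply
$$\|v^k-Wx\|\le(1-2\gamma)e_k+C\sigma.\tag{17}$$

The residual is comparable to the error. Indeed,
$$2\gamma e_k-C\sigma\le\|\alpha^k-v^k\|\le CR_k,\qquad\|Az^k-y^k\|\le\||Az^k|-|Ax|\|+\sigma\le e_k+\sigma.$$
Consequently,
$$e_k\le C(R_k+\sigma),\qquad R_k\le C(e_k+\sigma).\tag{18}$$

Apply (14) with $a=Wx$, and use $\delta_k\le\theta+C\eta(e_k+\sigma)$ and $\eta\sqrt s\le c_*$. For small $c_*$,
$$e_{k+1}\le(1-\gamma)e_k+C(\sigma+\sqrt s\,\theta)\le e_*.\tag{19}$$

It remains to bound the next support. Since $R_k\le C$ and $\theta\ge\eta\sigma$,
$$\delta_k\ge c(\theta+\eta)(R_k+\sigma).$$
By (17) and (18), $\|(v^k)_{S^c}\|\le C(R_k+\sigma)$. If $\delta_k>0$, then (15) gives
$$|J_{k+1}|_w\le s+C(\theta+\eta)^{-2}\le N$$
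for large $C_1$. If $\delta_k=0$, then $R_k=\sigma=e_k=0$ and $\alpha^{k+1}=Wx$, so the same bound holds.

Thus the two conditions $e_k\le e_*$ and $|J_k|_w\le N$, once satisfied, persist, and (19) holds from then on.

**Step 3: reaching the contraction region.** Rotate $x$ so that $\langle x,x^0\rangle\ge p_0$ is real. If $\|x^0-x\|\le e_*/2$, then Step 2 applies from $k_0=0$.

Otherwise, write $x^0=px+qx'$ with $x'$ a unit vector orthogonal to $x$ and $q>0$. Since $\|x^0-x\|^2\le2q^2$, we have $q\ge e_*/3$. Hence $\|x'\|_\infty\le C\mu$, and
$$\|(Wf)_{S^c}\|\le C\sigma\|f\|\qquad(f\in\operatorname{span}\{x,x'\}).\tag{20}$$

Let $z_*^k$ and $k_0$ be given by Lemma 6 with $z_*^0=x^0$. This sequence is deterministic. Define tolerances backwards from $\varepsilon_{k_0}=e_*/2$. Given $\varepsilon_{k+1}$, put
$$\bar\varepsilon_k=\tfrac18\min\{\varepsilon_{k+1},c_2\},\qquad\varepsilon_k=\min\{\bar\varepsilon_k,\varepsilon'\},$$
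where $\varepsilon'$ is supplied by Proposition 2 for accuracy $\bar\varepsilon_k$. Since $k_0\le K_0$, all these tolerances are bounded below by a constant.

Work on the events of Proposition 2 for $z_*^0,\dots,z_*^{k_0-1}$, with $C\mu$ in place of $\mu$. We prove by induction that
$$\|\alpha^k-Wz_*^k\|\le\varepsilon_k,\qquad|J_k|_w\le N\qquad(0\le k\le k_0).\tag{21}$$
This holds at $k=0$. Assume it for some $k<k_0$. Then $\|z^k-z_*^k\|$ and $\|Q\alpha^k\|$ are at most $\varepsilon_k$, and $R_k,\|v^k\|\le C$. By Proposition 2 and (13),
$$\big\|\big(W(A^*y^k-\mathcal G(z_*^k))\big)_J\big\|\le\bar\varepsilon_k+\sigma\qquad\text{whenever }|J|_w\le N.\tag{22}$$

First take $J=S$. Lemma 6(c) and (20) give, for small $c_*$,
$$R_k\ge\|z^k-A^*y^k\|\ge\|(W(z^k-A^*y^k))_S\|\ge c_2-2\bar\varepsilon_k-C\sigma\ge c_2/2.$$
Hence $\delta_k\ge c(\theta+\eta)$, and (15) yields $|J_{k+1}|_w\le N$ for large $C_1$.

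We may now take $J=J_{k+1}$ in (22). Together with (13), this gives
$$\|(v^k-Wz_*^{k+1})_{J_{k+1}}\|\le3\bar\varepsilon_k+\sigma.$$
By (14) and (20), for small $c_*$,
$$\|\alpha^{k+1}-Wz_*^{k+1}\|\le3\bar\varepsilon_k+C\sigma+C\sqrt s(\theta+\eta)\le\varepsilon_{k+1}.$$
This proves (21). In particular, $e_{k_0}\le e_*$, so Step 2 applies from $k_0$ onwards.

**Step 4: conclusion.** The constants can be chosen in the following order. First fix $\gamma$, the tolerances and $C_1$. Next choose $C_*$ so large that
$$N\mu^2\log^5n=C_1/C_*^2$$
meets the requirements of both propositions. Finally choose $c_*$.

We used at most $K_0+1$ events. None depends on $b,\epsilon,\sigma,\theta$ or $\eta$. If (4) can be satisfied, then $n$ is large, and the total failure probability is at most $Cn^{-18}\le n^{-10}$.

For $k\le k_0$, (21) gives $e_k\le3$. Iterating (19) for $k\ge k_0$ proves (5).

Now suppose that $\sigma=\theta=0$, and let $\omega_k$ attain the minimum defining $e_k$. For $k\ge k_0$, inequalities (14), (16), (17) and (18) give
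$$\|\alpha^{k+1}-\omega_kWx\|+\|y^k-\omega_kAx\|\le Ce_k.$$
Therefore $|\omega_{k+1}-\omega_k|\le C(1-\gamma)^k$, and $\omega_k$ converges at the same rate to a unimodular $\omega$. This proves the estimate in (ii), after enlarging $C$ to cover $k<k_0$. The convergence of $\lambda^k$ follows from Lemma 1(b). ∎

## References

[1] T. Pang, Q. Li, Z. Wen, Z. Shen, Phase retrieval: a data-driven wavelet frame based approach, Appl. Comput. Harmon. Anal. 49 (2020) 971–1000.

[2] E. J. Candès, X. Li, M. Soltanolkotabi, Phase retrieval from coded diffraction patterns, Appl. Comput. Harmon. Anal. 39 (2015) 277–299.

[3] D. Gross, F. Krahmer, R. Kueng, Improved recovery guarantees for phase retrieval from coded diffraction patterns, Appl. Comput. Harmon. Anal. 42 (2017) 37–64.

[4] G. Huang, S. Li, PhaseLift for coded diffraction patterns: optimal sampling rate, arXiv:2608.02450.

[5] M. Huang, T. Wang, The Gauss–Newton method for phase retrieval from coded diffraction patterns, arXiv:2610.18021.

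[6] K. Jaganathan, Y. C. Eldar, B. Hassibi, Phase retrieval with masks using convex optimization, in: IEEE International Symposium on Information Theory, 2015.

[7] Ç. Yapar, V. Pohl, H. Boche, Fast compressive phase retrieval from Fourier measurements, arXiv:1410.7351.

[8] P. Chen, A. Fannjiang, Fourier phase retrieval with a single mask by Douglas–Rachford algorithms, Appl. Comput. Harmon. Anal. 44 (2018) 665–699.

[9] P. Chen, A. Fannjiang, G.-R. Liu, Phase retrieval with one or two diffraction patterns by alternating projection with the null initialization, arXiv:1510.07379.

[10] T. T. Cai, X. Li, Z. Ma, Optimal rates of convergence for noisy sparse phase retrieval via thresholded Wirtinger flow, Ann. Statist. 44 (2016) 2221–2251.

[11] G. Jagatap, C. Hegde, Sample-efficient algorithms for recovering structured signals from magnitude-only measurements, arXiv:1705.06412.

[12] M. Soltanolkotabi, Structured signal recovery from quadratic measurements: breaking sample complexity barriers via nonconvex optimization, arXiv:1702.06175.

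[13] Z. Hu, Y. Baek, J. Tachella, S. Gigan, M. Unser, J. Dong, Single-shot coded diffraction phase retrieval, arXiv:2610.17064.

[14] J. Bolte, S. Sabach, M. Teboulle, Proximal alternating linearized minimization for nonconvex and nonsmooth problems, Math. Program. 146 (2014) 459–494.

[15] E. Pauwels, A. Beck, Y. C. Eldar, S. Sabach, On Fienup methods for regularized phase retrieval, arXiv:1702.08339.

[16] A. Belloni, V. Chernozhukov, L. Wang, Square-root lasso: pivotal recovery of sparse signals via conic programming, Biometrika 98 (2011) 791–806.

[17] T. Sun, C.-H. Zhang, Scaled sparse linear regression, Biometrika 99 (2012) 879–898.

[18] I. Waldspurger, Phase retrieval with random Gaussian sensing vectors by alternating projections, arXiv:1612.04330.

[19] M. Rudelson, R. Vershynin, On sparse reconstruction from Fourier and Gaussian measurements, Comm. Pure Appl. Math. 61 (2008) 1025–1045.

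[20] S. Boucheron, G. Lugosi, P. Massart, Concentration Inequalities, Oxford University Press, 2013.

[21] R. Vershynin, High-Dimensional Probability, Cambridge University Press, 2018.
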